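# The Number of Factors Needed to Make Up for the Wrong Link in Shifted Log Poisson NMF

Claude

*Autonomous unpublished manuscript*

## Abstract

Poisson non-negative matrix factorization (NMF) with the shifted-log link has two tuning parameters: the number of factors, and a shift $c$ that governs whether parts add ($c=\infty$) or roughly multiply (small $c$). We ask whether extra factors can make up for a wrong choice of $c$. Standard Poisson NMF approximates any $K$-factor model whose rates have bounded mean square, under any link in the family, using polynomially many factors. Every other wrong link needs $\exp(\Theta(\sqrt K))$ factors in the worst case. When each sample and each feature uses $m\asymp\sqrt K$ random parts, we determine the limiting approximation error as a function of the number of factors. For finite $c$, fitting $e^{o(m)}$ factors does no better than the true factors plus an intercept. If $c$ is too small, the error vanishes at $(1.7389\ldots+o(1))^m$ factors, where the base $(1+\sqrt2)^{\sqrt2}/2$ depends on neither link.

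## 1 Introduction

Poisson NMF (Lee and Seung, 1999) describes a count matrix $\mathbf Y$ through a small number of non-negative parts that contribute additively to its mean. Weine, Carbonetto, Irizarry and Stephens (2026) embedded it in the family of "log1p NMF" models

$$y_{ij}\sim\text{Poisson}(\lambda_{ij}),\qquad \log(1+\lambda_{ij}/c)=(\mathbf L\mathbf F^\top)_{ij},\qquad \mathbf L,\mathbf F\ge0. \tag{1}$$

After rescaling, the standard model is the limit $c\to\infty$. They compared values of $c$ at a common number of factors $K$, and gave evidence that small $c$ is then the more flexible choice.

In practice $K$ is unknown too, and a poor fit is usually met by increasing it. This raises a question specific to a family of links. *If the data have $K$ parts under one link, how many parts does another link need to describe them?* With signed factors a polynomial number would do, because the change of link can be approximated by a polynomial. In NMF that argument is available only when the polynomial has non-negative coefficients.

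We answer the question in three steps. First, for sparse random parts, we compute the limiting error of the best fit with a given link and number of factors (Theorem 1). The error has a long plateau and a sharp threshold (Theorem 2). Second, we show that these random parts are the worst case up to the constant in the exponent, and that the identity link is the only member of the family that can cheaply imitate another (Theorem 3). Third, we characterize the cheap changes of link outside this family (Theorem 4).

The closest earlier work is in communication complexity, and is described in Section 2.2. We know of no earlier determination of the error curve, or of the cost of changing the link in NMF.

## 2 The cost of a wrong link, and connections to existing results

Write the inverse links as $h_c(b)=c(e^b-1)$ for $c<\infty$ and $h_\infty(b)=b$. The scaling constant of Weine et al. is absorbed into the loadings, and their optional size factors are set to 1. Functions act on matrices entrywise, $\circ$ is the entrywise product, and $\operatorname{mean}(\cdot)$ averages over entries.

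An $n\times p$ matrix *has $R$ factors* if it equals $\mathbf U\mathbf V^\top$ with $\mathbf U\in\mathbb R_{\ge0}^{n\times R}$ and $\mathbf V\in\mathbb R_{\ge0}^{p\times R}$. Let $\operatorname{kl}(\lambda,\lambda')=\lambda\log(\lambda/\lambda')-\lambda+\lambda'$ be the Poisson Kullback–Leibler divergence. For true rates $\boldsymbol\Lambda$, define

$$\mathcal E_{c,R}(\boldsymbol\Lambda)=\inf\Big\{\operatorname{mean}\operatorname{kl}\big(\boldsymbol\Lambda,h_c(\hat{\mathbf B})\big):\hat{\mathbf B}\text{ has }R\text{ factors}\Big\}. \tag{2}$$

Any fit with link $c$ and $R$ factors, however it is obtained, loses at least this much expected log-likelihood per entry on fresh data. We write $c_0$ for the true link parameter and $K$ for the true number of factors.

### 2.1 The random-parts model

Each sample $i$ uses a set $S_i$ of parts, and each feature $j$ belongs to a set $T_j$ of parts. These are independent, uniformly random $m$-subsets of $[K]=\{1,\dots,K\}$. Let the rows of $\mathbf L$ and $\mathbf F$ be their indicator vectors. Then $\mathbf N=\mathbf L\mathbf F^\top$ records the *overlaps* $N_{ij}=|S_i\cap T_j|$. The rates are

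$$\lambda_{ij}=\lambda(N_{ij}),\qquad \lambda(x)=h_{c_0}(\tau x),$$

for a fixed effect size $\tau>0$. We let $K\to\infty$ with $m^2/K\to\mu\in(0,\infty)$. The overlaps then have limiting distribution $\pi=\text{Poisson}(\mu)$, so the counts remain of constant order.

### 2.2 Connections with existing results

**Set disjointness.** A non-negative rank-one matrix is a non-negative combination of indicators of *rectangles*, meaning products of a set of rows and a set of columns. Babai, Frankl and Simon (1986) showed that for $m=\sqrt K$ and a small constant $\gamma$, a rectangle of density $e^{-\gamma m}$ contains a constant fraction of intersecting pairs. This is the origin of the scale $\sqrt K$; see Hunter et al. (2024, 2026) for recent results at that scale. For larger sets, Razborov (1992) and Klauck (2010) bounded the weight of a large rectangle on overlap $k$ from below by its weight on overlap 0.

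Inequalities of this form hold for every increasing function of the overlap, so they cannot detect a wrong link. Our Theorem 5 gives inequalities of all orders, with sharp constants.

**Approximate non-negative rank.** For specially constructed matrices, Göös et al. (2016) and Kothari, Meka and Raghavendra (2017) showed that large rectangles behave like non-negative combinations of conjunctions. Göös, Kiefer and Yuan (2022) showed that an "or" can raise approximate non-negative rank superpolynomially. Our plateau reflects the same principle. Their theorems do not concern the overlap matrix above, and do not give exact errors or exponents.

## 3 Results

### 3.1 A simple example

To be exact, a fit with link $c$ must have $\hat{\mathbf B}=\varphi(\mathbf N)$, where

$$\varphi(x)=h_c^{-1}(\lambda(x)).$$

Extra factors can help in an obvious way. Multiplying $r$ distinct columns of $\mathbf L$, and the same columns of $\mathbf F$, gives an interaction factor. The $\binom Kr$ such factors sum to $\binom{\mathbf N}{r}$.

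Now suppose the truth is additive and $c=\tau=1$. Then $\varphi(0),\varphi(1),\varphi(2)$ equal $0,\log2,\log3$. The required pairwise interaction is $\log 3-2\log2$, which is negative.

There is a more expensive device that can reduce the effect of overlaps. For independent uniform signs $\sigma_k$ and $s\in[0,1]$,

$$\mathbb E\prod_{k\in S_i}(1+s\sigma_k)\prod_{k\in T_j}(1-s\sigma_k)=(1-s^2)^{N_{ij}}. \tag{3}$$

Each draw of the signs gives one non-negative factor. Approximating the expectation takes about $e^{\Phi(s)m}$ draws (Lemma 10), where

$$\Phi(s)=(1+s)\log(1+s)+(1-s)\log(1-s).$$

Our main theorem says that these two devices, used together, are optimal.

### 3.2 The limiting error

For $t\ge0$, let $z(t)=1-s^2$, where $s\in[0,1]$ solves $\Phi(s)=\min(t,\log4)$. This function is continuous, and decreases from $z(0)=1$ to $z(\log 4)=0$.

Given $z\in[0,1]$, every real sequence $\psi$ on $\mathbb N_0$ has a unique expansion

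$$\psi(x)=\sum_{r\le x}a_r\binom xr z^{x-r},\qquad\text{where}\quad a_r=\sum_{x\le r}\binom rx(-z)^{r-x}\psi(x) \tag{4}$$

and $0^0=1$. Let $\mathcal C_z$ be the cone of sequences whose coefficients $a_r$ are all non-negative. It is closed under pointwise limits. It grows as $z$ decreases, because $\sum_r a_ry^r/r!=e^{-zy}\sum_x\psi(x)y^x/x!$ as formal series. Define

$$D(t)=\min_{\psi\in\mathcal C_{z(t)}}\ \sum_{x\ge0}\pi(x)\operatorname{kl}\big(\lambda(x),h_c(\psi(x))\big). \tag{5}$$

This is a convex problem that involves none of $n$, $p$ and $K$.

**Theorem 1.** *Fix $c\in(0,\infty)$, $c_0\in(0,\infty]$ and $t\ge0$. In the random-parts model, suppose that*

$$K+1\le R\le \min(n,p)/K^3,\qquad (\log R)/m\to t.$$

*Then $\mathcal E_{c,R}(\boldsymbol\Lambda)\to D(t)$ in probability.*

*Proof.* Given in Appendix B.2. ∎

The upper limit on $R$ is mild, since $\min(n,p)$ factors reproduce any rate matrix exactly.

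### 3.3 The plateau and the threshold

Let

$$t^*=\Phi(1/\sqrt2)=\sqrt2\log(1+\sqrt2)-\log2\approx0.5533.$$

**Theorem 2.** *Suppose $c<\infty$ and $c\ne c_0$.*

*(a) The minimum defining $D(0)$ is attained by a sequence $\psi(x)=a_0+a_1x$.*

*(b) $D(t)>0$ for all $t<t^*$, and $D(t)=0$ for all $t\ge\log4$.*

*(c) If $c<c_0$, then $D(t)=0$ for all $t\ge t^*$.*

*Proof.* Given in Appendix B.3. ∎

By part (a), the true factors, rescaled and supplemented by one constant factor, are asymptotically optimal among all fits with $e^{o(m)}$ factors. The plateau can cover nearly every possible rank. For example, take $n=p$ and $K=\lceil\log^3n\rceil$. Increasing $R$ from $K+1$ to about $n/\log^9n$ then leaves the positive limiting error unchanged.

By parts (b) and (c), a link that is too multiplicative becomes adequate at $e^{(t^*+o(1))m}$ factors. The size of the error before that point depends on $c$, $c_0$, $\tau$ and $\mu$, but the threshold $t^*$ depends on none of them.

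### 3.4 Arbitrary loadings and factors

Consider all rate matrices $\boldsymbol\Lambda=h_{c_0}(\mathbf B)$, of any dimensions, such that $\mathbf B$ has $K$ factors and $\operatorname{mean}(\boldsymbol\Lambda\circ\boldsymbol\Lambda)\le M$. Let $R_{c_0\to c}(K)$ be the least $R$ with $\mathcal E_{c,R}(\boldsymbol\Lambda)\le\varepsilon$ for all of them.

**Theorem 3.** *Fix $c_0,c\in(0,\infty]$ and $M,\varepsilon>0$. There is a constant $C$ such that the following hold.*

*(a) $R_{c_0\to\infty}(K)\le(K+1)^C$.*

*(b) $R_{c_0\to c}(K)\le e^{C\sqrt K}$.*

*(c) If $c\notin\{c_0,\infty\}$ and $\varepsilon$ is small enough in terms of $c_0,c,M$, then $R_{c_0\to c}(K)\ge e^{\sqrt K/2}$ for all large $K$.*

*Proof.* Given in Appendix B.4. ∎

### 3.5 Other link functions

Any change of link applies a function $\chi$ to the entries of the linear predictor. Call $\chi$ *cheap* if, for every $\tau>0$, the following holds in the random-parts model with $n=p=\lceil e^m\rceil$. There are matrices $\hat{\mathbf B}$ with $e^{o(m)}$ factors such that $\operatorname{mean}|\hat{\mathbf B}-\chi(\tau\mathbf N)|\to0$ in probability.

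**Theorem 4.** *Let $\chi:[0,\infty)\to[0,\infty)$ be continuous, with at most exponential growth. Then $\chi$ is cheap if and only if it is a power series with non-negative coefficients.*

*Proof.* Given in Appendix B.5. ∎

Such power series also appear in Schoenberg's (1942) characterization of entrywise maps that preserve positive semidefiniteness. Here the restriction comes entirely from the non-negativity of the factors. Polynomials are dense in $L^1(\pi)$, so $K^{O(1)}$ signed factors achieve any fixed mean absolute error for every $\chi$ as above.

## 4 Discussion

The link and the number of factors can be traded against each other only in one direction. Standard Poisson NMF absorbs multiplicative structure with polynomially many interaction factors. A finite $c$ cannot in general absorb the structure of any other link at a comparable cost. This does not conflict with the flexibility of small $c$ described by Weine et al., which concerns equal numbers of factors.

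The asymmetry matters when fits are compared. A good fit from standard NMF with many factors is weak evidence that the parts are additive. The interaction factors are also supported on intersections of the true parts. This is consistent with the sparser, more clustered fits that Weine et al. report for large $c$, although we have not shown that it explains them.

Our results have several limitations. They concern approximation error for large $K$ and fixed $c$, and give no error bounds at moderate $K$. For $c<c_0$ the obstruction is already present at overlaps 0, 1 and 2. For $c>c_0$, however, Theorem 2(a) relies on rare large overlaps, and may be visible only in very large matrices. In that case the threshold is determined by the largest $z$ with $\varphi\in\mathcal C_z$, but we have no closed form for it. Finally, the rates in our lower bound have bounded moments of every order, but are not uniformly bounded. We do not know the worst-case cost under a uniform bound.

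## Appendix A. Overlaps in a large rectangle

Let $\mathcal X$ be the family of $m$-subsets of $[K]$, and put $q=m/K$. Fix $t\ge0$ and $z=z(t)$. Define the test functions

$$w_r(x)=\frac{(-z\mu)^{r-x}}{(r-x)!}\quad(x\le r),\qquad w_r(x)=0\quad(x>r).$$

They satisfy $|w_r|\le e^\mu$. They also extract the coefficients in (4):

$$\sum_x\pi(x)w_r(x)\psi(x)=\pi(r)a_r. \tag{6}$$

For an integer $k\ge0$ and a number $Z\ge0$, the binomial theorem gives

$$\mathbb E\,w_r\big(k+\text{Poisson}(Z)\big)=e^{-Z}\frac{(Z-z\mu)^{r-k}}{(r-k)!} \tag{7}$$

if $k\le r$. The expectation is zero if $k>r$.

**Theorem 5.** *Let $\mathcal A,\mathcal B\subseteq\mathcal X$ satisfy $|\mathcal A||\mathcal B|\ge e^{-(t+o(1))m}|\mathcal X|^2$. Draw $S\in\mathcal A$ and $T\in\mathcal B$ independently and uniformly. Then for every $r$,*

$$\liminf_{K\to\infty}\mathbb E\,w_r(|S\cap T|)\ge0.$$

For a random variable $N$, the quantity $\mathbb Ew_r(N)$ is the coefficient of $y^r$ in $e^{-z\mu y}\,\mathbb Ey^N$. So the theorem says that any limit in distribution of $|S\cap T|$ is a Poisson$(\mu z(t))$ variable plus an *independent* non-negative integer variable.

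The constant $z(t)$ cannot be improved. To see this, let the members of $\mathcal A$ and $\mathcal B$ have fractions $(1+s)/2$ and $(1-s)/2$ of their elements in the first half of $[K]$.

### A.1 Proofs

The function $z(t)$ comes from the following inequality.

**Lemma 6.** *For $s\in(0,1)$ there are $\theta>0$ and $\gamma$ such that, for all $u,v\ge0$,*

$$u\log u+v\log v+\theta uv\ \ge\ \Phi(s)+\theta(1-s^2)+\gamma(u+v-2).$$

*Proof.* Put $\theta=\frac1{2s}\log\frac{1+s}{1-s}$ and

$$\gamma=1+\log(1+s)+\theta(1-s)=1+\log(1-s)+\theta(1+s).$$

Let $G(u,v)=u\log u+v\log v+\theta uv-\gamma(u+v)$. For fixed $u$, it is minimized at $v(u)=e^{\gamma-1-\theta u}$. This decreasing map exchanges $1-s$ and $1+s$, so it has a fixed point strictly between them.

Let $\Gamma(u)=G(u,v(u))$. Its derivative $\Gamma'(u)=\log u+1+\theta v(u)-\gamma$ vanishes exactly when $v(v(u))=u$, and hence at these three points. Also $\Gamma''(u)=1/u-\theta^2v(u)$ has at most two zeros, because $ue^{-\theta u}$ takes each value at most twice.

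By Rolle's theorem, $\Gamma'$ has no other zeros and all three are simple. Since $\Gamma'(0+)=-\infty$, its signs are $-,+,-,+$. The minimum of $\Gamma$ is therefore at $1-s$ or $1+s$. Both give the value $\Phi(s)+\theta(1-s^2)-2\gamma$. ∎

A random subset of $[K]$ of fixed size $k$ has *deficit* $\Delta$ if each outcome has probability at most $e^\Delta k!/K^k$. Equivalently, its elements listed in random order have density at most $e^\Delta$ with respect to the uniform distribution on $[K]^k$. In particular, $\Delta\ge0$.

A random set $T$ is *$\kappa$-spread* if $\mathbb P(Q\subseteq T)\le(\kappa q)^{|Q|}$ for every $Q\subseteq[K]$.

The next proof obtains approximate independence by conditioning on a few elements, as in the correlation rounding of Raghavendra and Tan (2012).

**Lemma 7.** *Fix $\epsilon\in(0,1/2)$, $\kappa\ge1$ and $t'>0$. Let $S$ and $T$ be independent random sets of fixed sizes $m_1,m_2\in[(1-\epsilon)m,m]$. Suppose that their deficits satisfy $\Delta_1+\Delta_2\le t'(1-\epsilon)m$, and that $T$ is $\kappa$-spread. Then every subsequence has a further subsequence along which $|S\cap T|$ converges in distribution to* Poisson$(Z)$, *for a bounded random variable $Z\ge(1-\epsilon)^2\mu z(t')$.*

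*Proof.* Densities, norms and inner products are taken with respect to uniform probability measures. We write $(x)_r$ for a falling factorial.

List $S$ in random order as $\xi_1,\dots,\xi_{m_1}$. Let $\rho_r$ be the density of its first $r$ elements, and define $\rho'_r$ likewise for $T$. Summing over ordered $r$-tuples gives

$$\mathbb E(|S\cap T|)_r=\frac{(m_1)_r(m_2)_r}{K^r}\langle\rho_r,\rho_r'\rangle. \tag{8}$$

Since $T$ is spread, $\rho'_r\le(\kappa m)^r/(m_2)_r$, which is bounded for fixed $r$. It follows that (8) is at most $(\kappa m^2/K)^r$.

*Step 1: approximation by product densities.* Let $d_j=\log K-H(\xi_{j+1}\mid\xi_1,\dots,\xi_j)$, where $H$ is entropy. By exchangeability, $0\le d_0\le d_1\le\cdots$. By the chain rule, $\sum_jd_j\le\Delta_1$. Thus $d_j\le\Delta_1/(m_1-j)=O(1)$ for $j\le\sqrt m$.

Put $J=\lfloor m^{1/4}\rfloor$. Some $j\in\{0,J,\dots,(J-1)J\}$ has $d_{j+J}-d_j=O(1/J)$. Let $\alpha$ be the conditional density of $\xi_{j+1}$ given $\xi_1,\dots,\xi_j$.

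For fixed $r$, the expected divergence of the conditional law of $(\xi_{j+1},\dots,\xi_{j+r})$ from $\alpha^{\otimes r}$ is $\sum_{i<r}(d_{j+i}-d_j)=O(1/J)$. Pinsker's inequality and exchangeability give

$$\|\rho_r-\mathbb E\alpha^{\otimes r}\|_1=O(m^{-1/8}). \tag{9}$$

With probability at least $1-1/m$, we have $\rho_j(\xi_1,\dots,\xi_j)\ge1/m$. On this event the remaining elements have conditional density at most $me^{\Delta_1}$. Subadditivity of entropy then gives

$$\langle\alpha,\log\alpha\rangle\le\frac{\Delta_1+\log m}{m_1-j}.$$

Off this event, redefine $\alpha\equiv1$, which preserves (9). Construct $\beta$ from $T$ in the same way, independently of $\alpha$. Uniformly over outcomes,

$$\langle\alpha,\log\alpha\rangle+\langle\beta,\log\beta\rangle\le t'+o(1). \tag{10}$$

*Step 2: moments.* Let $\bar\alpha=\min(\alpha,\log m)$. By (10), $\|\alpha-\bar\alpha\|_1=O(1/\log\log m)$. Therefore

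$$\langle\rho_r,\rho'_r\rangle=\langle\mathbb E\bar\alpha^{\otimes r},\rho'_r\rangle+o(1)=\mathbb E\langle\bar\alpha,\beta\rangle^r+o(1).$$

The first equality uses (9) and the boundedness of $\rho_r'$. The second uses (9) for $T$ and the bound $\bar\alpha^{\otimes r}\le(\log m)^r$.

So (8) equals $\mathbb EZ_K^r+o(1)$, where $Z_K=(m_1m_2/K)\langle\bar\alpha,\beta\rangle$. Along a subsequence, $Z_K$ converges in distribution and in all moments to some $Z$. Since $\mathbb EZ^r\le(\kappa\mu)^r$ for every $r$, this limit is bounded. The method of moments shows that $|S\cap T|$ converges to Poisson$(Z)$.

*Step 3: the lower bound on $Z$.* There is nothing to prove if $t'\ge\log4$. Otherwise choose $s$ with $\Phi(s)=t'$. Apply Lemma 6 to $(\bar\alpha(k),\beta(k))$ and average over $k\in[K]$. We have $\bar\alpha\log\bar\alpha\le\alpha\log\alpha$, and $\bar\alpha+\beta$ has average $2-o(1)$. Hence (10) gives $\langle\bar\alpha,\beta\rangle\ge1-s^2-o(1)$. ∎

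To reduce Theorem 5 to Lemma 7, we use a greedy decomposition. It is a form of the density-restoring partition of Göös, Pitassi and Watson (2017) and the spread approximation of Kupavskii and Zakharov (2024).

*Proof of Theorem 5.* Since $K^m/(K)_m=O(1)$, the sets $S$ and $T$ have deficits with sum at most $(t+o(1))m$. Fix a small $\epsilon>0$, and put $\kappa=e^{(t+1)/\epsilon}$.

We use one observation twice. Suppose we condition a random $m$-set on an event of probability at least $q^k/m$ on which it contains a fixed $k$-set, and then remove that $k$-set. The deficit increases by at most $\log m$, because $m!/K^m\le q^k(m-k)!/K^{m-k}$.

*Partitioning $\mathcal B$.* Let $\mathcal B'$ be the sets not yet assigned to a class. While $|\mathcal B'|\ge|\mathcal B|/m$, choose an inclusion-maximal $X$ that is contained in at least a fraction $(\kappa q)^{|X|}$ of the members of $\mathcal B'$. Such an $X$ exists because the empty set has this property. Make those members a class, with *core* $X$.

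The class has at least $(\kappa q)^{|X|}|\mathcal B|/m$ and at most $q^{|X|}|\mathcal X|$ members. Thus $\kappa^{|X|}\le m|\mathcal X|/|\mathcal B|$, which gives $|X|\le\epsilon m$ for large $K$. Given that $T$ lies in this class, $T\setminus X$ is $\kappa$-spread by the maximality of $X$. The observation applies to it, since the class has probability at least $q^{|X|}/m$.

*Conditioning $S$.* Given a class, condition also on $S\cap X=E$. The values $E$ that have probability less than $q^{|E|}/m$ have total probability at most $(1+q)^m/m=O(1/m)$. For every other value, the observation applies to $S\setminus X$.

So outside an event of probability $O(1/m)$, we obtain conditionally independent sets $S\setminus X$ and $T\setminus X$. For large $K$ they satisfy the hypotheses of Lemma 7 with $t'=(t+\epsilon)/(1-\epsilon)$. Moreover,

$$|S\cap T|=|E|+|(S\setminus X)\cap(T\setminus X)|.$$

For each $K$, choose the class and the retained value $E$ that minimize the conditional expectation of $w_r$. Any subsequence has a further one on which $|E|$ is either constant or greater than $r$. Lemma 7 and (7) therefore give

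$$\liminf\mathbb Ew_r(|S\cap T|)\ge-\delta_\epsilon,\qquad \delta_\epsilon=\mu z(t)-(1-\epsilon)^2\mu z(t'),$$

provided $\delta_\epsilon\le1$. Since $z$ is continuous, $\delta_\epsilon\to0$ as $\epsilon\to0$. ∎

## Appendix B. Derivations and proofs

### B.1 From rectangles to factorizations

The overlaps $N_{ij}$ are pairwise independent, because the law of $N_{ij}$ given either one of its two sets does not depend on that set. Their factorial moments are $(m)_r^2/(K)_r$, which are at most $(m^2/K)^r$ and converge to $\mu^r$. In particular, every exponential moment is bounded. By Chebyshev's inequality, as $K,n,p\to\infty$,

$$\operatorname{mean}\psi(\mathbf N)\to\sum_x\pi(x)\psi(x)\quad\text{in probability} \tag{11}$$

for every $\psi$ of at most exponential growth.

The next lemma passes from the sampled rows and columns to all of $\mathcal X$. It uses the sparse approximation idea of Lipton and Young (1994).

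**Lemma 8.** *Fix $w:\mathbb N_0\to[-1,1]$ and $\epsilon\in(0,1)$. Suppose $\eta\min(n,p)\ge K^2$. With probability tending to one, the following holds for all $I\subseteq[n]$ and $J\subseteq[p]$ with $|I||J|\ge\eta np$. There are $\mathcal A,\mathcal B\subseteq\mathcal X$ with $|\mathcal A||\mathcal B|\ge(\epsilon/8)^2\eta|\mathcal X|^2$ such that the average of $w(|S\cap T|)$ over $\mathcal A\times\mathcal B$ exceeds the average of $w(N_{ij})$ over $I\times J$ by at most $6\epsilon$.*

*Proof.* For a distribution $P$ on $\mathcal X$, let $w_P(S)=\mathbb E_{T\sim P}\,w(|S\cap T|)$. Put $k=\lceil2\epsilon^{-2}\log(4|\mathcal X|)\rceil$. By Hoeffding's inequality and a union bound, some empirical distribution $P'$ of $k$ sets satisfies $\max|w_P-w_{P'}|\le\epsilon$.

The functions $w_{P'}$ have, in total, at most $|\mathcal X|^{k+1}=e^{O(K\log^2K)}$ non-empty sublevel sets. For each such set $\mathcal A$, the count $W=\#\{i:S_i\in\mathcal A\}$ satisfies $\mathbb Ee^W\le e^{2n|\mathcal A|/|\mathcal X|}$. So with probability tending to one, all of them satisfy

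$$\#\{i:S_i\in\mathcal A\}\le2n|\mathcal A|/|\mathcal X|+K^{3/2}, \tag{12}$$

together with the corresponding bound for the $T_j$.

Now take $I\times J$ with average $\bar w$, and note that $|I|,|J|\ge K^2$. Let $P$ be the empirical distribution of $(T_j)_{j\in J}$. Since $|w|\le1$, at least $\epsilon|I|/2$ indices $i\in I$ have $w_P(S_i)\le\bar w+\epsilon$. Their sets lie in $\mathcal A=\{w_{P'}\le\bar w+2\epsilon\}$.

By (12), $|\mathcal A|/|\mathcal X|\ge\epsilon|I|/(8n)$ for large $K$. Also $w_P\le\bar w+3\epsilon$ on $\mathcal A$. Repeating the argument for the columns $J$, with $P$ uniform on $\mathcal A$, produces $\mathcal B$. ∎

**Proposition 9.** *Suppose $R\le\min(n,p)/K^3$ and $(\log R)/m\to t$. There are random variables $\zeta_r\ge0$, each tending to zero in probability, with the following property. For every $\hat{\mathbf B}$ with $R$ factors, there is a matrix $0\le\mathbf B'\le\hat{\mathbf B}$ that differs from $\hat{\mathbf B}$ in at most a fraction $\log(eRK)/K=o(1)$ of the entries, and satisfies*

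$$\operatorname{mean}\big(w_r(\mathbf N)\circ\mathbf B'\big)\ge-\zeta_r\operatorname{mean}(\mathbf B')\quad\text{for all }r.$$

*Proof.* Put $\eta=1/(RK)$, and call a rectangle large if it has at least $\eta np$ entries. Let $\zeta_r$ be the negative part of the smallest average of $w_r(\mathbf N)$ over a large rectangle. Apply Lemma 8 to $e^{-\mu}w_r$. Then apply Theorem 5 to the families that minimize the average of $w_r$ subject to the size bound in that lemma. Since $\epsilon$ is arbitrary, $\zeta_r\to0$ in probability.

Write each factor of $\hat{\mathbf B}$ as

$$u_iv_j=\int_0^\infty\!\!\int_0^\infty 1\{u_i>y\}\,1\{v_j>y'\}\,dy\,dy'.$$

Form $\mathbf B'$ by retaining only the large rectangles in these integrals. The stated inequality follows by integration.

To count the changed entries, take one factor and sort $u$ and $v$ in decreasing order. An entry in a discarded rectangle has $ij<\eta np$. The fraction of such entries is at most the area of $\{(y,y')\in[0,1]^2:yy'<\eta\}$, which is $\eta\log(e/\eta)$. Summing over the $R$ factors completes the proof. ∎

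The matching construction is a covering argument in the manner of Wyner (1975).

**Lemma 10.** *Fix $r\ge0$ and $s\in(0,1)$, and put $z=1-s^2$. There is a matrix indexed by $\mathcal X\times\mathcal X$, with $e^{(\Phi(s)+o(1))m}$ factors, whose $(S,T)$ entry is $\binom xrz^{x-r}+o(1)$, where $x=|S\cap T|$. The error is uniform in $S$ and $T$.*

*Proof.* For an $r$-set $E$ and independent uniform signs $\sigma_k$, let

$$u_E(S)=1\{E\subseteq S\}\prod_{k\in S\setminus E}(1+s\sigma_k),\qquad v_E(T)=1\{E\subseteq T\}\prod_{k\in T\setminus E}(1-s\sigma_k).$$

Their product vanishes unless $E\subseteq S\cap T$. In that case it has mean $z^{x-r}$.

Under the law with density proportional to this product, the signs are still independent. The term $\log(1+s\sigma_k)$ has mean $\Phi(s)/2$ for $k\in S\setminus T$, and negative mean for $k\in(S\cap T)\setminus E$. So $\log u_E(S)$ has mean at most $m\Phi(s)/2$ and variance $O(m)$. The same holds for $\log v_E(T)$.

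Truncate $u_E$ and $v_E$ at $A=\exp(m\Phi(s)/2+m^{2/3})$. By Chebyshev's inequality under this law, the truncated product has mean $(1-O(m^{-1/3}))z^{x-r}$ under the original law.

Average the truncated product over $\lceil A^2e^{\sqrt m}\rceil$ independent draws of the signs. Each term lies in $[0,A^2]$ and has mean at most 1. By Bernstein's inequality, the average deviates from its mean by more than $m^{-r-1}$ with probability at most $2\exp(-e^{\sqrt m}m^{-2r-2}/3)$. There are at most $K^{3m}$ triples $(E,S,T)$, so some choice of draws works for all of them.

Finally, sum over $E$. At most $m^r$ terms are non-zero at each entry, and $\binom xrz^{x-r}$ is bounded in $x$. This gives the approximation, with at most $K^r\lceil A^2e^{\sqrt m}\rceil$ factors. ∎

### B.2 Proof of Theorem 1

Write $\ell_x(b)=\operatorname{kl}(\lambda(x),h_c(b))$, and call $\sum_x\pi(x)\ell_x(\psi(x))$ the *risk* of $\psi$. The map $\ell_x:[0,\infty)\to[0,\infty]$ is continuous. It is convex because $h_c$ is convex and log-concave, which is the property behind the bi-concavity theorem of Weine et al. We also have

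$$\operatorname{kl}(\lambda,\lambda')\ge(\sqrt\lambda-\sqrt{\lambda'})^2\ge\lambda'/2-\lambda. \tag{13}$$

Positive constant sequences belong to every $\mathcal C_z$ and have finite risk. By (13), a minimizing sequence in (5) is pointwise bounded. A diagonal argument and Fatou's lemma show that the minimum is attained.

*Lower bound.* Any subsequence has a further subsequence along which, almost surely, all $\zeta_r$ tend to zero and (11) holds for $\lambda$ and for the indicator of each $x$. It suffices to prove $\liminf\mathcal E_{c,R}\ge D(t)$ for such an outcome.

Take matrices $\hat{\mathbf B}$ with $R$ factors whose errors converge to a finite limit along a further subsequence. By (13) and $h_c(b)\ge cb^2/2$, their entries have bounded mean square. Let $\psi_K(x)$ be the average of $\hat b_{ij}$ over entries with $N_{ij}=x$. Passing to a subsequence again, we may assume $\psi_K\to\psi$ pointwise.

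Let $\mathbf B'$ be given by Proposition 9. The Cauchy–Schwarz inequality gives $\operatorname{mean}(\hat{\mathbf B}-\mathbf B')\to0$. Since $w_r$ has finite support,

$$\sum_x\pi(x)w_r(x)\psi(x)=\lim\operatorname{mean}\big(w_r(\mathbf N)\circ\mathbf B'\big)\ge0.$$

Thus $\psi\in\mathcal C_{z(t)}$, by (6). Apply Jensen's inequality within each overlap class, and then Fatou's lemma. The limiting error is at least the risk of $\psi$, and so at least $D(t)$.

*Upper bound when $t=0$.* Let $\psi\in\mathcal C_1$ be a minimizer. By (13), $\sum_x\pi(x)e^{\psi(x)}<\infty$. If $a_r>0$ for some $r\ge2$, then $\psi$ grows at least quadratically. This is impossible, because $\pi(x)=e^{-O(x\log x)}$.

Hence $\psi(x)=a_0+a_1x$. The matrix $\psi(\mathbf N)$ has $K+1$ factors, and its error tends to $D(0)$ by (11).

*Upper bound when $t>0$.* Let $\psi$ be a minimizer, with coefficients $a_r$ at $z=z(t)<1$. Consider

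$$\tilde\psi(x)=\delta+\sum_{r\le \min(d,x)}a_r\binom xr\tilde z^{\,x-r}.$$

Its risk can be made at most $D(t)+\epsilon$, for any $\epsilon>0$, by three successive choices.

1. Take $\delta>0$ small. The bound $\ell_x(b+\delta)\le\ell_x(b)+(e^\delta-1)(h_c(b)+c)$ shows that $\psi+\delta$ has risk at most $D(t)+O(\delta)$.
2. With $\tilde z=z$, take $d$ large. Dominated convergence applies, since convexity bounds the loss by $\ell_x(\delta)+\ell_x(\psi(x)+\delta)$.
3. Take $\tilde z\in(z,1)$ close to $z$. Dominated convergence applies again, since the values of $\tilde\psi$ stay in a fixed compact subset of $(0,\infty)$.

Now $\tilde z=1-s^2$ with $s\in(0,1)$ and $\Phi(s)<t$. By Lemma 10, there is a matrix equal to $\tilde\psi(\mathbf N)+o(1)$ uniformly that has $e^{(\Phi(s)+o(1))m}\le R$ factors. On compact subsets of $(0,\infty)$ we have $|\ell_x'|=O(1+\lambda(x))$. By (11), the error of this matrix therefore tends to the risk of $\tilde\psi$. ∎

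### B.3 Proof of Theorem 2

Part (a) was shown in the preceding proof. Since the minimum in (5) is attained, $D(t)=0$ if and only if $\varphi\in\mathcal C_{z(t)}$. The cone $\mathcal C_0$ contains every non-negative sequence, so $D(t)=0$ for $t\ge\log4$.

We have $z(t^*)=1/2$, and the cones are nested. It remains to show that $\varphi\notin\mathcal C_z$ for $z\in(1/2,1)$, and that $\varphi\in\mathcal C_{1/2}$ when $c<c_0$.

If $c_0<\infty$, put $\omega=1-c/c_0\neq0$. Then

$$\varphi(x)=\tau x-\log(1-\omega)+\log(1-\omega e^{-\tau x}). \tag{14}$$

*The case $c<c_0$.* For finite $c_0$ we have $\omega\in(0,1)$, and (14) becomes

$$\varphi(x)=\tau x+\sum_{k\ge1}\frac{\omega^k}{k}(1-e^{-k\tau x}).$$

For $c_0=\infty$, Frullani's integral gives

$$\varphi(x)=\log(1+\tau x/c)=\int_0^\infty(1-e^{-ux})\,e^{-uc/\tau}\,\frac{du}{u}.$$

In both cases $\varphi(x)=\beta x+\int(1-y^x)\,\nu(dy)$. Here $\beta\ge0$, and $\nu$ is a measure on $(0,1)$ that gives finite positive mass to $(0,y_0)$ for every $y_0\in(0,1)$. The coefficients (4) of $\varphi$ are

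$$a_r=\beta r(1-z)^{r-1}+\int\big[(1-z)^r-(y-z)^r\big]\,\nu(dy).$$

At $z=1/2$ they are non-negative, because $|y-1/2|\le1/2$.

For $z\in(1/2,1)$, choose $y_0>0$ with $z-y_0>1-z$. When $r$ is even, convexity bounds the integrand by $r(1-z)^{r-1}(1-y)$. Using this bound on $[y_0,1)$ gives

$$a_r\le r(1-z)^{r-1}\varphi(1)+\nu\big((0,y_0)\big)\big[(1-z)^r-(z-y_0)^r\big].$$

This is negative for large even $r$.

*The case $c_0<c<\infty$.* Let $\Psi(y)=\sum_x\varphi(x)y^x$. Choose an integer $x_0\ge0$ with $|\omega|e^{-\tau x_0}<1$. For $|y|<1$,

$$\sum_{x\ge x_0}\log(1-\omega e^{-\tau x})\,y^x=-y^{x_0}\sum_{k\ge1}\frac{(\omega e^{-\tau x_0})^k}{k\,(1-e^{-k\tau}y)}.$$

By (14), $\Psi$ therefore extends to a meromorphic function on $\mathbb C$ whose poles are exactly the points $e^{k\tau}$, $k\ge0$.

Let $z\in(1/2,1)$. By (4), for $u$ near zero,

$$\sum_ra_ru^r=\frac1{1+zu}\,\Psi\Big(\frac u{1+zu}\Big).$$

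The right side has poles at the points $1/(e^{-k\tau}-z)$, which converge to $-1/z$. So the series has radius of convergence at most $1/z<1/(1-z)$. But the right side is analytic at every point of $[0,1/(1-z))$.

Pringsheim's theorem states that a power series with non-negative coefficients and finite positive radius of convergence is singular at the positive real point of its circle of convergence. Hence some $a_r$ is negative. ∎

### B.4 Proof of Theorem 3

Constants may depend on $c_0,c,M,\varepsilon$. Numbers of factors add under sums and multiply under entrywise products. So a polynomial of degree $d$ with non-negative coefficients, applied to $\mathbf B$, gives a matrix with $(K+1)^d$ factors.

Put $\delta=\varepsilon/4$. Choose $\lambda_0>0$ such that $\lambda\log(\lambda/\delta)\le\delta\lambda^2/M$ for all $\lambda\ge\lambda_0$. Suppose that fitted rates satisfy

$$\delta\le\hat\lambda\le\lambda+\delta,\qquad\text{and}\qquad\hat\lambda\ge\lambda\ \text{ whenever }\lambda\le\lambda_0. \tag{15}$$

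Then $\operatorname{kl}(\lambda,\hat\lambda)\le\delta+\delta\lambda^2/M$, so their mean error is at most $\varepsilon/2$.

*Part (a).* The case $c_0=\infty$ is trivial. Otherwise, $\hat\lambda=\delta+c_0\sum_{r=1}^db^r/r!$ satisfies (15) for a sufficiently large constant $d$.

*Part (b).* By part (a), we may assume $c<\infty$. Since $h_{c_0}(b)\ge\min(1,c_0)\,b$, we have $\operatorname{mean}(\mathbf B\circ\mathbf B)\le M'$ for a constant $M'$. Define

$$\chi(b)=h_c^{-1}\big(\min(h_{c_0}(b),\lambda_0)+\delta\big).$$

This function is uniformly continuous, with range $[\chi_-,\chi_+]\subset(0,\infty)$. By (15), the predictor $\chi(\mathbf B)$ has error at most $\varepsilon/2$.

On $[\chi_-,2\chi_+]$, the derivative of $b\mapsto\operatorname{kl}(\lambda,h_c(b))$ is $O(1+\lambda)$. By the Cauchy–Schwarz inequality, it suffices to do the following for a small constant $\eta$. We construct $\hat{\mathbf B}$ with $e^{O(\sqrt K)}$ factors and entries in $[\chi_-,2\chi_+]$, which is within $O(\eta)$ of $\chi(\mathbf B)$ outside a fraction $3\eta$ of the entries.

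At most a fraction $\eta$ of the entries of $\mathbf B$ exceed $b_1=\sqrt{M'/\eta}$. Let

$$P(b)=\sum_{r\le d}\big(\chi(r/\nu)-\chi_-\big)\frac{(\nu b)^r}{r!}.$$

Choose the constant $\nu$ large, and then $d$ large. Chebyshev's inequality for the Poisson distribution gives $|\chi_-+e^{-\nu b}P(b)-\chi(b)|\le\eta$ on $[0,b_1]$. Also $0\le e^{-\nu b}P(b)\le\chi_+-\chi_-$ for all $b\ge0$.

We may therefore take $\hat{\mathbf B}=\chi_-+\mathbf G\circ P(\mathbf B)$, once we have a suitable matrix $\mathbf G$ with $e^{O(\sqrt K)}$ factors. It must vanish on at most a fraction $2\eta$ of the entries, and equal $(1+O(\eta))e^{-\nu b_{ij}}$ on the others.

Write $\nu\mathbf B=\mathbf L\mathbf F^\top$ and discard zero factors. Rescale so that the $k$th columns of $\mathbf L$ and $\mathbf F$ have the same mean square $\omega_k$. Non-negativity gives $\sum_k\omega_k^2\le\nu^2M'$, so $\sum_k\omega_k\le\nu\sqrt{KM'}$. Thus at most a fraction $\eta$ of the rows of each matrix have squared norm greater than $H=\nu\sqrt{KM'}/\eta$. Set the corresponding rows and columns of $\mathbf G$ to zero.

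Round the other rows down to a grid of mesh $\eta/(2\sqrt{KH})$. This changes their inner products by at most $\eta$, and leaves $e^{O(K^2)}$ distinct rows.

We now use the positive random features of Choromanski et al. (2021). For rounded rows $\mathbf l,\mathbf f$ and a standard Gaussian vector $\mathbf g$, let

$$u=e^{\mathbf g\cdot\mathbf l-\|\mathbf l\|^2/2},\qquad v=e^{-\mathbf g\cdot\mathbf f-\|\mathbf f\|^2/2}.$$

Then $\mathbb Euv=e^{-\mathbf l\cdot\mathbf f}\ge e^{-H}$. Under the law tilted by $uv$, the vector $\mathbf g$ has mean $\mathbf l-\mathbf f$ and identity covariance. So $\log u$ and $\log v$ each have mean at most $H/2$ and variance at most $H$.

Truncating $u$ and $v$ at $A=\exp(H/2+\sqrt{H/\eta})$ therefore reduces $\mathbb Euv$ by at most a fraction $2\eta$. By Hoeffding's inequality and a union bound, some $O(A^4e^{2H}K^2)=e^{O(\sqrt K)}$ draws approximate all the truncated expectations to within $\eta e^{-H}$. Their average is the required $\mathbf G$.

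*Part (c).* Use the random-parts model with $m=\lceil\sqrt K\rceil$, $R=\lceil e^{m/2}\rceil$ and $n=p=RK^3$. Choose $\tau$ small enough that $\sum_x\pi(x)\lambda(x)^2<M$. Since $1/2<t^*$, Theorem 2 gives $D(1/2)>0$. If $\varepsilon<D(1/2)$, then (11) and Theorem 1 show that, with probability tending to one, the rates have mean square at most $M$ and $\mathcal E_{c,R}>\varepsilon$. ∎

### B.5 Proof of Theorem 4

Suppose $\chi$ is a power series with non-negative coefficients. Truncating it at degree $\lfloor\log K\rfloor$ gives a matrix with $e^{O(\log^2K)}=e^{o(m)}$ factors. Its error is eventually at most that of the truncation at any fixed degree. By (11) and dominated convergence, the error tends to zero.

Conversely, suppose $\chi$ is cheap, and fix $\tau$. Apply Proposition 9 with $t=0$. At each changed entry,

$$|b'_{ij}-\chi(\tau N_{ij})|\le|\hat b_{ij}-\chi(\tau N_{ij})|+\chi(\tau N_{ij}).$$

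By (11) and the Cauchy–Schwarz inequality, $\operatorname{mean}|\mathbf B'-\chi(\tau\mathbf N)|\to0$ in probability. Proposition 9 and (6) then show that $x\mapsto\chi(\tau x)$ lies in $\mathcal C_1$. That is, the forward differences $\Delta_\tau^r\chi(0)$ are non-negative for all $r$ and $\tau$.

The rest is Bernstein's classical argument. The Bernstein polynomials of $\chi$ on $[0,b_0]$ are

$$\sum_{r\le d}\binom dr\,\Delta^r_{b_0/d}\,\chi(0)\,(b/b_0)^r.$$

They converge to $\chi$ on this interval. They have non-negative coefficients, so they are bounded by $\chi(b_0)$ on the complex disc $|b|\le b_0$. By Montel's theorem, $\chi$ is a power series with non-negative coefficients on $[0,b_0)$. Since $b_0$ is arbitrary, the result follows. ∎
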